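\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\tr}{\mathrm{Tr}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prod}{Prod}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Lim}{Lim}

\title{\bf On Geodesic Log-Concavity of the Brascamp-Lieb Functional\\ Beyond Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vishnoi and Y\i ld\i z proved that the ratio of the two sides of the Brascamp-Lieb inequality, evaluated on centered Gaussians, is jointly geodesically log-concave in the matrices defining the Gaussians. We extend their theorem to non-Gaussian inputs and non-Gaussian kernels. For every datum, it holds for the inputs $\exp(-w_j(y^\top A_jy))$ whenever each $sw_j'(s)$ is a Bernstein function, and any even log-concave kernel may be placed in the integral. This covers $e^{-|y|^q}$ for all $0<q\le2$ and all Student densities. Using the recently announced logarithmic Brunn-Minkowski inequality, we further show that a map of rank $k$ needs only the first $k$ of the sign conditions that define a Bernstein function. The first condition is necessary for a result valid in all dimensions, and in rank two the second cannot be dropped. We also extend the existence, uniqueness, and characterization of Gaussian maximizers to the Bernstein class.
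\end{abstract}

\section{Introduction}

\paragraph{The Brascamp-Lieb Inequality.}
The inequalities of H\"older, Young, and Loomis-Whitney belong to a single family, introduced in \cite{BL76}, whose members are indexed as follows.

\begin{definition}[Datum, Constant, Feasibility]
A \emph{datum} $(B,p)$ consists of surjective linear maps $B_j:\R^n\to\R^{n_j}$ and numbers $p_j>0$, for $j\in[m]$. Its \emph{constant} $\BL(B,p)\in(0,\infty]$ is the supremum of
\begin{equation}\label{eq:ratio}
\frac{\int_{\R^n}\prod_{j}f_j(B_jx)^{p_j}\,dx}{\prod_{j}\left(\int_{\R^{n_j}}f_j\right)^{p_j}}
\end{equation}
over non-negative $f_j$ with $0<\int f_j<\infty$. The datum is \emph{feasible} if $\BL(B,p)<\infty$.
\end{definition}

\paragraph{Gaussian Inputs.}
Write $\Sn^k_{++}$ for the real positive definite $k\times k$ matrices, and $\|y\|_M^2:=y^\top My$. For a tuple $A=(A_j)_{j\in[m]}$ with $A_j\in\Sn^{n_j}_{++}$ and the inputs $f_j(y)=\exp(-\pi\|y\|_{A_j}^2)$, the ratio \eqref{eq:ratio} equals
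\[
\BL(B,p;A):=\Big(\prod_j\det(A_j)^{p_j}\Big)^{1/2}\det\Big(\sum_jp_jB_j^\top A_jB_j\Big)^{-1/2}.
\]
A subspace $V\subseteq\R^n$ is \emph{critical} if $\dim V=\sum_jp_j\dim B_jV$. A feasible datum is \emph{simple} if its only critical subspaces are $\{0\}$ and $\R^n$.

\begin{theorem}[The Gaussian Theory \cite{Lieb90,BCCT08}]\label{thm:classical}
For every datum, $\BL(B,p)=\sup_A\BL(B,p;A)$. The datum is feasible exactly when $n=\sum_jp_jn_j$ and $\dim V\le\sum_jp_j\dim B_jV$ for all subspaces $V$. If it is simple, the supremum is attained, at a tuple that is unique up to a common scalar factor.
\end{theorem}

\noindent
The function $\log\BL(B,p;A)$ need not be concave along straight lines. Vishnoi and Y\i ld\i z showed that it is concave along the geodesics $P\#_tQ$ of the positive definite cone, which we recall in Section~\ref{sec:prelim}.

\begin{theorem}[Geodesic Log-Concavity for Gaussians \cite{VY18}]\label{thm:VY}
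For a feasible datum, $A\mapsto\BL(B,p;A)$ is jointly geodesically log-concave.
\end{theorem}

\noindent
They also introduced the geodesically concave function $F_{B,p}(X):=\log\det X-\sum_jp_j\log\det(B_jXB_j^\top)$, whose maximum is $2\log\BL(B,p)$ for simple data. For the algorithmic side of the Gaussian problem see \cite{GGOW18,AGLOW18,WS22,Hirai26}.

\paragraph{Elliptical Inputs.}
The proof of Theorem~\ref{thm:VY} manipulates a determinant, but its statement makes sense for any radial inputs: up to scaling, the linear images of a radial function on $\R^k$ are parametrized by $\Sn^k_{++}$. We also allow a kernel, as Lieb \cite{Lieb90} did in the Gaussian case.

\begin{definition}[Profiles, Kernels, and the Elliptical Functional]
A \emph{profile} is a non-increasing function $\phi:[0,\infty)\to[0,1]$ that is positive near $0$. A \emph{kernel} is an even log-concave function $\rho:\R^n\to[0,\infty)$ that is positive near $0$. Given a datum, profiles $\phi=(\phi_j)_{j\in[m]}$ and a kernel, put
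\[
Z(A):=\int_{\R^n}\rho(x)\prod_j\phi_j\big(\|B_jx\|_{A_j}^2\big)^{p_j}dx\in(0,\infty].
\]
If each $\phi_j(|y|^2)$ is integrable on $\R^{n_j}$, put
\begin{equation}\label{eq:BLphi}
\BL_{\phi,\rho}(B,p;A):=\frac{Z(A)}{\prod_j\big(\int\phi_j(\|y\|_{A_j}^2)\,dy\big)^{p_j}}=c\,Z(A)\prod_j\det(A_j)^{p_j/2},
\end{equation}
where $c>0$ does not depend on $A$. We omit $\rho$ from the notation when $\rho\equiv1$.
\end{definition}

\noindent
Since $\log\det$ is affine along geodesics, $\BL_{\phi,\rho}$ is jointly geodesically log-concave if and only if $Z$ is. The question of this paper is for which profiles this happens.

\paragraph{Earlier Work on Non-Gaussian Inputs.}
Three special cases are known from convex geometry.

The first is that of a \emph{single factor}, $m=1$. For the Gaussian profile this is the strong (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM04}. Cordero-Erausquin and Rotem \cite{CR23} extended it to every profile for which $v\mapsto\phi(e^v)$ is log-concave.

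The second is that of \emph{rank one}, where all $n_j=1$ and geodesics are straight lines in the variables $\log A_j$. Eskenazis, Nayar and Tkocz \cite{ENT18} combined the (B)-theorem with Pr\'ekopa's theorem to treat Gaussian mixtures whose scale has a log-concave logarithm. They showed that $e^{-|y|^q}$ is such a mixture for $q\le1$, but not for $1<q<2$. Nayar and Tkocz \cite{NT20} used this method for sections of the cross-polytope, which is the case $q=1$ of our question for arbitrary rank-one data, and conjectured the same for $q>1$. The case of indicator profiles is a form of the logarithmic Brunn-Minkowski conjecture \cite{BLYZ12,Sar16}, of which a proof has recently been announced \cite{OpenAI26}.

The third is that of \emph{complex} data, Hermitian $A_j$, and circularly symmetric kernels. Here the logarithm of $\|B_jx\|^2_{A_j}$ is plurisubharmonic along complexified geodesics, and Berndtsson's theorem \cite{Ber98} applies whenever each $\phi_j(e^v)$ is log-concave.

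These results do not cover several real non-Gaussian factors of higher rank. In particular, the logarithmic Brunn-Minkowski inequality cannot be applied to the ellipsoids directly. The ellipsoid of $P\#_{1/2}Q$ lies \emph{inside} the logarithmic mean of the ellipsoids of $P$ and $Q$, so a lower bound on the measure of that mean gives no information about it.

\paragraph{Our Contribution.}
Our hypothesis is a list of sign conditions on a logarithmic derivative of the profile.

\begin{definition}[Order of a Profile]\label{def:order}
Let $k\in\{1,2,\dots,\infty\}$. A profile has \emph{order $k$} if $\phi=e^{-w}$, where $w(s)=\int_0^s\theta(r)\,dr/r<\infty$ and $\theta:(0,\infty)\to[0,\infty)$ is a $C^k$ function with
\[
(-1)^{i-1}\theta^{(i)}\ge0\qquad\text{for all integers }1\le i\le k.
\]
\end{definition}

\noindent
Order $1$ says that $\phi(e^v)$ is log-concave. Order $\infty$ says that $\theta(s)=sw'(s)$ is a Bernstein function; equivalently, $\phi$ is the Laplace transform of a self-decomposable law \cite[Chapter 5]{SSV12}. Each order is preserved by products, dilations, and positive powers. The radial functions
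\[
e^{-|y|^q},\qquad(1+|y|^q)^{-a},\qquad1/\cosh|y|\qquad\qquad(0<q\le2,\ a>0)
\]
all have profiles of order $\infty$.

\begin{theorem}[Geodesic Log-Concavity Beyond Gaussians]\label{thm:main}
Let $(B,p)$ be any datum, let $\rho$ be any kernel, and let $\phi_1,\dots,\phi_m$ be profiles of order $\infty$. Then, for all tuples $P,Q$ of positive definite matrices and all $t\in(0,1)$,
\begin{equation}\label{eq:main}
Z\big((P_j\#_tQ_j)_{j\in[m]}\big)\ \ge\ Z(P)^{1-t}\,Z(Q)^t.
\end{equation}
Hence $\BL_{\phi,\rho}(B,p;A)$ is jointly geodesically log-concave whenever it is defined.
\end{theorem}

\noindent
Theorem~\ref{thm:VY} is the case $\rho\equiv1$, $\theta_j(s)=\pi s$. If $N\ge0$ is homogeneous of degree $q$, then $\int e^{-N}=\Gamma(1+n/q)\,\mathrm{vol}\{N\le1\}$. This gives a matrix version of the theorem of Nayar and Tkocz.

\begin{corollary}[Sections of $\ell_q$-Sums of Ellipsoids]
For $0<q\le2$, the volume of $\{x\in\R^n:\sum_j\|B_jx\|_{A_j}^q\le1\}$ is jointly geodesically log-concave in $A$.
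\end{corollary}

\noindent
Our second result shows that only as many sign conditions are needed as the rank of the map. It also admits compactly supported profiles, which are not Gaussian mixtures. Put $\chi_1:=\mathbf 1_{[0,1]}$ and $\chi_k(s):=(1-s)_+^{k-1}$ for $k\ge2$.

\begin{theorem}[Rank-Dependent Conditions]\label{thm:rank}
Let $(B,p)$ be any datum and $\rho$ any kernel. Inequality \eqref{eq:main} holds if, for each $j\in[m]$, one of the following is true.
\begin{enumerate}
\item[(a)] $\phi_j$ has order $n_j$.
\item[(b)] $\phi_j(s)^{p_j}=\E\,\chi_{n_j}(s/R_j)$ for a random variable $R_j\in(0,\infty)$ such that $v\mapsto\Pr[R_j>e^v]$ is log-concave.
\end{enumerate}
Condition (b) holds for $\phi_j(s)=(1-s)_+^{a}$ whenever $a>0$ and $ap_j\ge n_j-1$.
\end{theorem}

\noindent
Theorem~\ref{thm:rank} relies on the logarithmic Brunn-Minkowski inequality from the preprint \cite{OpenAI26}, and in rank one it is essentially a restatement of that inequality. No other result of this paper depends on \cite{OpenAI26}.

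Next, maximizing \eqref{eq:ratio} over an elliptical family behaves as it does over Gaussians. Let $\delta_j$ be the infimum, over $c>0$, of the relative entropy of the standard Gaussian on $\R^{n_j}$ with respect to the probability density proportional to $\phi_j(c|y|^2)$. It does not depend on $B$, and it vanishes for the Gaussian profile.

\begin{theorem}[Elliptical Maximizers]\label{thm:max}
Let $(B,p)$ be feasible, let $\rho\equiv1$, and let $\phi_j=e^{-w_j}$ have order $\infty$, with $\phi_j(|y|^2)$ integrable on $\R^{n_j}$. Let $\mu_A$ be the probability measure whose density is proportional to the integrand of $Z(A)$.
\begin{enumerate}
\item $e^{-\sum_jp_j\delta_j}\,\BL(B,p)\le\sup_A\BL_\phi(B,p;A)\le\BL(B,p)$, and each $\delta_j$ is finite.
\item $A$ is a global maximizer of $\BL_\phi(B,p;\cdot)$ if and only if it is a local maximizer, if and only if
\begin{equation}\label{eq:critical}
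A_j^{-1}=2\int w_j'\big(\|B_jx\|_{A_j}^2\big)\,B_jxx^\top B_j^\top\,d\mu_A(x)\qquad\text{for all }j\in[m].
\end{equation}
\item A maximizer exists and is unique up to a common scalar factor if and only if $(B,p)$ is simple.
\end{enumerate}
\end{theorem}

\noindent
Finally, we record why hypotheses of this kind are needed.

\begin{proposition}[Limits on the Hypotheses]\label{prop:limits}\leavevmode
\begin{enumerate}
\item If a continuous profile $\phi$, used in every factor, satisfies \eqref{eq:main} for all data and kernels, then $\phi(e^v)$ is log-concave.
\item There is a number $q^*\in[2,\infty)$ such that the profile $\exp(-s^{q/2})$ satisfies \eqref{eq:main} for all data and kernels if and only if $0<q\le q^*$. For large $q$, the inequality fails for $\rho\equiv1$ and a feasible datum on $\R^3$ with ranks $(1,1,1,2)$.
\end{enumerate}
\end{proposition}

\noindent
The profile $\exp(-s^{q/2})$ has order $1$ for every $q$. Thus order $2$ cannot be replaced by order $1$ in Theorem~\ref{thm:rank}, even for a single map of rank two, in contrast with the three special cases above. We do not know the value of $q^*$, or whether order $n_j$ can be lowered when $n_j\ge3$. Our results are structural, and we do not claim a faster algorithm for $\BL(B,p)$.

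\section{Geodesics, Geometric Means, and Log-Concavity}\label{sec:prelim}

\paragraph{Geodesics.}
For the metric $g_X(\nu,\xi)=\tr(X^{-1}\nu X^{-1}\xi)$ on $\Sn^k_{++}$, the geodesic through $P$ and $Q$ is
\[
P\#_tQ:=P^{1/2}(P^{-1/2}QP^{-1/2})^tP^{1/2},\qquad t\in\R;
\]
see \cite[Chapter 6]{Bha07}. Diagonalizing $P$ and $Q$ simultaneously gives
\begin{equation}\label{eq:normal}
P\#_tQ=C^\top e^{tD}C,\qquad C\text{ invertible},\quad D\text{ diagonal},
\end{equation}
and every curve of this form is a geodesic. Two consequences will be used. First, $\log\det$ is affine along geodesics. Second, if $A(t)$ is a geodesic and $t(\lambda),r(\lambda)$ are affine real functions, then $\lambda\mapsto e^{r(\lambda)}A(t(\lambda))$ is a geodesic. Geodesics of tuples are taken in each component. A function is \emph{jointly geodesically log-concave} if it is log-concave along each of them.

\paragraph{The Geometric Mean.}
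The midpoint $P\#Q:=P\#_{1/2}Q$ has the following description.

\begin{theorem}[Extremal Property of the Geometric Mean \cite{Ando79}, {\cite[Chapter 4]{Bha07}}]\label{thm:gm}
For $P,Q\in\Sn^k_{++}$, the matrix $P\#Q$ is the largest symmetric $Y$, in the Loewner order, such that $\left[\begin{smallmatrix}P&Y\\Y&Q\end{smallmatrix}\right]\succeq0$.
\end{theorem}

\paragraph{Log-Concavity of Integrals.}
We use three results from convex geometry.

\begin{theorem}[Pr\'ekopa's Theorem \cite{Pre73}]\label{thm:prekopa}
If $H(t,v)$ is log-concave on $[0,1]\times\R^N$ and integrable in $v$, then $t\mapsto\int H(t,v)\,dv$ is log-concave.
\end{theorem}

\begin{theorem}[Strong (B)-Theorem \cite{CFM04}, in the Functional Form of {\cite[Equation (4)]{CR23}}]\label{thm:B}
If $\rho$ is a kernel and $D$ is a symmetric matrix, then $t\mapsto\int\rho(e^{tD}y)\,e^{-|y|^2}dy$ is log-concave on $\R$.
\end{theorem}

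\noindent
The last one is needed only in Section~\ref{sec:rank}. It is stated for Lebesgue measure in \cite{OpenAI26}, and the passage to other kernels is due to Saroglou \cite[Theorem 3.1]{Sar16}.

\begin{theorem}[Logarithmic Brunn-Minkowski Inequality \cite{OpenAI26,Sar16}]\label{thm:logBM}
Let $\mu=\rho\,dx$ for a kernel $\rho$, and let $K,L\subset\R^n$ be origin-symmetric convex bodies with support functions $h_K,h_L$. For $\lambda\in[0,1]$,
\[
\mu\big(\{x:\langle u,x\rangle\le h_K(u)^{1-\lambda}h_L(u)^\lambda\text{ for all }u\ne0\}\big)\ \ge\ \mu(K)^{1-\lambda}\mu(L)^\lambda.
\]
\end{theorem}

\section{Geodesically Log-Concave Formulations from Mixtures}\label{sec:mix}

This section shows how to enlarge a set of profiles for which \eqref{eq:main} is known. One of the operations is the mixing argument of \cite{ENT18}. On its own, it needs a concavity property of the mixing law. We avoid having to check such a property by using that a datum may list the same map many times. A profile is approximated by a product of many factors close to $1$, each of which is mixed over a \emph{uniformly} distributed log-scale.

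By monotone convergence, it suffices to prove \eqref{eq:main} for the kernels $\rho\mathbf 1_{\{|x|\le R\}}$. In this section and the next two, we therefore fix $n$ and a kernel $\rho$ with bounded support. Since $\rho\le\rho(0)$, it is integrable.

\paragraph{Admissible Families.}
A \emph{family} is a sequence $\Cc=(\Cc_k)_{k\ge1}$ of sets of non-increasing functions from $[0,\infty)$ to $[0,1]$. The index $k$ is the rank in which a function may be used.

\begin{definition}[Admissible Family]
A family $\Cc$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
t\mapsto\int\rho(x)\prod_{j\in[m]}\psi_j\big(\|B_jx\|_{A_j(t)}^2\big)\,dx
\end{equation}
is log-concave on $[0,1]$ for every $m$, all surjective $B_j:\R^n\to\R^{n_j}$, all $\psi_j\in\Cc_{n_j}$, and all geodesics $A_j(t)$ in $\Sn^{n_j}_{++}$.
\end{definition}

\noindent
We define three families, each containing $\Cc$.
\begin{itemize}
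\item $(\Prod\Cc)_k$ consists of the finite products $\prod_i\psi_i(\lambda_is)$ with $\psi_i\in\Cc_k$ and $\lambda_i>0$.
\item $(\Mix\Cc)_k$ consists of the functions $\int_J\chi(e^{h(v)}s)\,\omega(v)\,dv$, where $\chi\in\Cc_k$, $\omega$ is a log-concave probability density on an interval $J$, and $h:J\to\R$ is convex.
\item $(\Lim\Cc)_k$ consists of the pointwise limits of sequences in $\Cc_k$.
\end{itemize}

\begin{lemma}[Closure Properties]\label{lem:closure}
If $\Cc$ is admissible, then so are $\Prod\Cc$, $\Mix\Cc$, and $\Lim\Cc$.
\end{lemma}

\begin{proof}
For $\Prod\Cc$, regard a factor $\prod_i\psi_i(\lambda_i\|B_jx\|^2_{A_j(t)})$ as several factors, with the same map $B_j$ and the geodesics $\lambda_iA_j(t)$. For $\Lim\Cc$, use dominated convergence.

For $\Mix\Cc$, let $\psi_j$ be the mixture defined by $\chi^{(j)}\in\Cc_{n_j}$, $h_j$ and $\omega_j$, and put
\[
H(t,r):=\int\rho(x)\prod_j\chi^{(j)}\big(e^{r_j}\|B_jx\|_{A_j(t)}^2\big)\,dx,\qquad(t,r)\in[0,1]\times\R^m.
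\]
When $(t,r)$ runs along a segment, each $e^{r_j}A_j(t)$ runs along a geodesic. Hence $H$ is log-concave. It is also non-increasing in each $r_j$. As the $h_j$ are convex, the function
\[
(t,v)\mapsto H\big(t,h_1(v_1),\dots,h_m(v_m)\big)\prod_j\omega_j(v_j),
\]
extended by zero, is log-concave. Its integral over $v$ is \eqref{eq:admissible}, so Theorem~\ref{thm:prekopa} applies.
\end{proof}

\paragraph{The Profiles Generated by One Function.}
Put $\Cc^*:=\Lim\Prod\Lim\Prod\Mix\Cc$. By Lemma~\ref{lem:closure}, $\Cc^*$ is admissible whenever $\Cc$ is. For $\chi(s)=e^{-s}$, the limit in the next proof is the Laplace transform of a familiar approximation of the generalized Dickman laws by sums of independent variables.

\begin{lemma}[Generation Lemma]\label{lem:generate}
Let $\chi\in\Cc_k$ be such that $w_\chi(s):=\int_0^s(1-\chi(r))\,dr/r$ is finite. Let
\begin{equation}\label{eq:rep}
\theta(s)=as+\int_{(0,\infty)}\big(1-\chi(\lambda s)\big)\,d\sigma(\lambda),
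\end{equation}
where $a\ge0$ and the measure $\sigma$ is finite on compact subsets of $(0,\infty)$. Assume that $w(s):=\int_0^s\theta(r)\,dr/r$ is finite and, if $a>0$, that $e^{-s}\in(\Lim\Prod\Cc)_k$. Then $e^{-pw}\in\Cc^*_k$ for every $p>0$.
\end{lemma}

\begin{proof}
Let $\Cc':=\Lim\Prod\Mix\Cc$. For $c>0$ and an integer $N\ge1$, mix $\chi$ with $h(v)=v$ and the uniform density on $[-N/c,0]$:
\[
\psi_N(s):=\frac cN\int_{-N/c}^0\chi(e^vs)\,dv=1-\frac cN\Big(w_\chi(s)-w_\chi(e^{-N/c}s)\Big).
\]
Since $w_\chi(e^{-N/c}s)\to0$, we have $\psi_N(s)^N\to e^{-cw_\chi(s)}$ for every $s\ge0$. Thus $e^{-cw_\chi}\in\Cc'_k$ for every $c>0$. If $a>0$, then also $e^{-s}\in\Cc'_k$.

By Tonelli's theorem, $w(s)=as+\int w_\chi(\lambda s)\,d\sigma(\lambda)$. Let $\ell_N(\lambda):=2^{-N}\lfloor2^N\lambda\rfloor$ for $\lambda\le N$ and $\ell_N(\lambda):=0$ otherwise, so that $\ell_N(\lambda)\uparrow\lambda$. The function $w_\chi$ is continuous and non-decreasing, and $w_\chi(0)=0$. Therefore
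\[
w_N(s):=as+\int w_\chi(\ell_N(\lambda)s)\,d\sigma(\lambda)
\]
increases to $w(s)$. Moreover, $w_N(s)=as+\sum_ic_iw_\chi(\lambda_is)$ for finitely many $c_i,\lambda_i\in(0,\infty)$. So $e^{-pw_N}\in(\Prod\Cc')_k$, and $e^{-pw}\in(\Lim\Prod\Cc')_k=\Cc^*_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The starting family consists of the Gaussian profile alone.

\begin{lemma}[Gaussian Inputs with a Kernel]\label{lem:gauss}
The family with $\Cc_k=\{e^{-s}\}$ for all $k$ is admissible.
\end{lemma}

\noindent
Given this, it remains to see that the Gaussian generates every profile of order $\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi=e^{-w}$ have order $\infty$. Since $\theta$ is non-negative and non-decreasing, and $\theta(r)/r$ is integrable at $0$, we have $\theta(0+)=0$. The function $\theta'$ is completely monotone. By Bernstein's theorem \cite[Theorem 1.4]{SSV12}, $\theta'(s)=\int_{[0,\infty)}e^{-\lambda s}\,d\gamma(\lambda)$ for a locally finite measure $\gamma$. Integrating from $0$ gives
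\begin{equation}\label{eq:bernstein}
\theta(s)=\gamma(\{0\})\,s+\int_{(0,\infty)}(1-e^{-\lambda s})\,\frac{d\gamma(\lambda)}\lambda.
\end{equation}
This is \eqref{eq:rep} with $\chi(s)=e^{-s}$. For the family $\Cc$ of Lemma~\ref{lem:gauss}, Lemma~\ref{lem:generate} now gives $\phi_j^{p_j}\in\Cc^*_{n_j}$ for every $j$. Since $\Cc^*$ is admissible, \eqref{eq:main} follows.
\end{proof}

\noindent
We turn to Lemma~\ref{lem:gauss}. Its proof follows the block matrix argument of \cite{VY18}, with Theorem~\ref{thm:B} in place of the multiplicativity of the determinant.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For $M\in\Sn^n_{++}$ let $G(M):=\int\rho(x)e^{-x^\top Mx}dx$. This function is non-increasing in the Loewner order. Along a geodesic \eqref{eq:normal}, the substitution $x=C^{-1}e^{-tD/2}y$ gives
\[
G(C^\top e^{tD}C)=|\det C|^{-1}e^{-t\,\tr(D)/2}\int\rho(C^{-1}e^{-tD/2}y)\,e^{-|y|^2}dy.
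\]
By Theorem~\ref{thm:B}, applied to the kernel $\rho\circ C^{-1}$, the function $G$ is geodesically log-concave.

Fix $\varepsilon>0$ and let $M(A):=\varepsilon I+\sum_jB_j^\top A_jB_j\in\Sn^n_{++}$. By Theorem~\ref{thm:gm}, each matrix $\left[\begin{smallmatrix}P_j&P_j\#Q_j\\P_j\#Q_j&Q_j\end{smallmatrix}\right]$ is positive semidefinite. Apply the congruence by $\diag(B_j,B_j)$, sum over $j$, and add $\varepsilon\left[\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right]$ to get
\[
\begin{bmatrix}M(P)&M(P\#Q)\\M(P\#Q)&M(Q)\end{bmatrix}\succeq0.
\]
Theorem~\ref{thm:gm} yields $M(P\#Q)\preceq M(P)\#M(Q)$. Hence
\[
G(M(P\#Q))\ \ge\ G(M(P)\#M(Q))\ \ge\ \sqrt{G(M(P))\,G(M(Q))}.
\]
By continuity, $A\mapsto G(M(A))$ is jointly geodesically log-concave. Now let $\varepsilon\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{sec:rank}

The plan is the same, with a starting function that depends on the rank.

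\begin{lemma}[Truncated Powers]\label{lem:power}
The family with $\Cc_k=\{\chi_k\}$ for all $k$ is admissible.
\end{lemma}

\noindent
Bernstein's theorem is replaced by Williamson's representation of multiply monotone functions \cite{Wil56}, which we derive in the form that we need.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $\Cc$ be the family of Lemma~\ref{lem:power}. Fix $j$, write $k=n_j$, and drop the index. It suffices to show that $\phi^p\in\Cc^*_k$.

Suppose that (a) holds. As before, $\theta(0+)=0$. We claim that
\begin{equation}\label{eq:williamson}
\theta(s)=as+\int_0^\infty\big(1-\chi_k(s/r)\big)\,\frac{r^{k-1}|\theta^{(k)}(r)|}{(k-1)!}\,dr
\end{equation}
for some $a\ge0$, with $a=0$ if $k=1$. For $k=1$ this is the fundamental theorem of calculus. Let $k\ge2$. For $1\le i\le k-1$, the function $|\theta^{(i)}|$ is non-increasing, with derivative $-|\theta^{(i+1)}|$. Hence $a:=\lim_{s\to\infty}\theta'(s)$ exists. For $2\le i\le k-1$, the function $|\theta^{(i)}|$ is non-increasing and integrable at infinity, so it tends to $0$. Integrating $k-1$ times from infinity, we obtain
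\[
\theta'(s)=a+\int_s^\infty\frac{(r-s)^{k-2}}{(k-2)!}\,|\theta^{(k)}(r)|\,dr.
\]
One more integration, from $0$, gives \eqref{eq:williamson}. With $\lambda=1/r$, this is \eqref{eq:rep} for $\chi=\chi_k$. For $k\ge2$ we also have $e^{-s}=\lim_N\chi_k\big(s/((k-1)N)\big)^N$. Thus Lemma~\ref{lem:generate} gives $\phi^p\in\Cc^*_k$.

Suppose that (b) holds. The function $W(v):=-\log\Pr[R>e^v]\in[0,\infty]$ is convex, non-decreasing, and right-continuous, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. Hence $g(\eta):=\sup\{v:W(v)\le\eta\}$ is finite and concave on $(0,\infty)$. If $\eta$ is a standard exponential variable, then $\Pr[g(\eta)>v]=e^{-W(v)}$, so $g(\eta)$ has the law of $\log R$. Therefore
\[
\phi(s)^p=\int_0^\infty\chi_k(e^{-g(\eta)}s)\,e^{-\eta}\,d\eta,
\]
which belongs to $(\Mix\Cc)_k\subseteq\Cc^*_k$.

It remains to check (b) for $\phi(s)^p=(1-s)_+^b$ with $b>0$ and $b\ge k-1$. If $b=k-1$, take $R=1$. Otherwise, let $R$ have density proportional to $r^{k-1}(1-r)^{b-k}$ on $(0,1)$. For $s\le1$, $\E\chi_k(s/R)$ is proportional to $\int_s^1(r-s)^{k-1}(1-r)^{b-k}dr$, hence to $(1-s)^b$, and it equals $1$ at $s=0$. The density of $\log R$ is proportional to $e^{kv}(1-e^v)^{b-k}$ on $v<0$. For $b\ge k$ it is log-concave, so its tail function is log-concave. For $b<k$ it is increasing, so its tail function is concave on $v<0$, and again log-concave.
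\end{proof}

\noindent
To prove Lemma~\ref{lem:power}, we write $\chi_k(\|y\|^2_{A(t)})$ as the probability that $y$ lies in a random box whose face normals do not depend on $t$. The identity behind this is standard in the theory of Archimedean copulas \cite{MN09}.

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Write $A_j(t)=C_j^\top e^{tD_j}C_j$ as in \eqref{eq:normal}. Let $u_{ji}$ be the rows of $C_jB_j$, and let $d_{ji}$ be the diagonal entries of $D_j$. Then
\begin{equation}\label{eq:diag}
\|B_jx\|_{A_j(t)}^2=\sum_{i\in[n_j]}e^{td_{ji}}\langle u_{ji},x\rangle^2.
\end{equation}
For a real array $r=(r_{ji})$, let $K_r:=\{x:|\langle u_{ji},x\rangle|\le e^{r_{ji}}\text{ for all }j,i\}$ and $S(r):=\int_{K_r}\rho$. The function $S$ is non-decreasing in each variable. It is also log-concave. Indeed, let $\Omega$ be a centered ball containing the support of $\rho$, and apply Theorem~\ref{thm:logBM} to $K=K_r\cap\Omega$ and $L=K_{r'}\cap\Omega$. Since $h_K(\pm u_{ji})\le e^{r_{ji}}$ and $h_L(\pm u_{ji})\le e^{r'_{ji}}$, the set on the left side of that theorem is contained in $K_{(1-\lambda)r+\lambda r'}$.

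Let $\Delta$ be uniform on the simplex $\{z\in[0,\infty)^k:\sum_iz_i=1\}$. For $a_1,\dots,a_k\ge0$,
\begin{equation}\label{eq:simplex}
\Pr[\Delta_i\ge a_i\text{ for all }i]=\chi_k(a_1+\dots+a_k).
\end{equation}
This holds because the event is empty if $\sum_ia_i>1$, and is otherwise a translate of the simplex scaled by $1-\sum_ia_i$. We realize $\Delta$ by normalizing independent standard exponential variables $e^{v_i}$:
\[
\Delta_i(v)=\frac{e^{v_i}}{\sum_le^{v_l}},\qquad v\in\R^k\text{ with density }\omega_k(v)=\prod_i\exp(v_i-e^{v_i}).
\]
Here $\omega_k$ is log-concave and each $\log\Delta_i$ is concave. By \eqref{eq:diag}, \eqref{eq:simplex}, and Tonelli's theorem,
\[
\int\rho(x)\prod_j\chi_{n_j}\big(\|B_jx\|_{A_j(t)}^2\big)\,dx=\int S(r(t,v))\prod_j\omega_{n_j}(v_j)\,dv,
\]
where $v_j\in\R^{n_j}$ and $r_{ji}(t,v):=\frac12\big(\log\Delta_i(v_j)-td_{ji}\big)$. Each $r_{ji}$ is concave in $(t,v)$, so the integrand on the right is log-concave in $(t,v)$. Theorem~\ref{thm:prekopa} completes the proof.
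\end{proof}

\section{Proof of Theorem~\ref{thm:max}}

Write $\Phi(A):=\BL_\phi(B,p;A)$. By the definition of the constant, $0<\Phi\le\BL(B,p)<\infty$. Since $n=\sum_jp_jn_j$, we have $\Phi(cA)=\Phi(A)$ for $c>0$.

The first part compares $\Phi$ with $F_{B,p}$ through the usual entropy duality. The limits taken in Section~\ref{sec:mix} lose track of equality cases, so for uniqueness we use analyticity instead.

\begin{lemma}[Analyticity]\label{lem:analytic}
Under the hypotheses of Theorem~\ref{thm:max}, $Z$ is real-analytic and may be differentiated under the integral sign.
\end{lemma}

\begin{proof}
By \eqref{eq:bernstein}, each $w_j$ has the form
\[
w(\zeta)=a\zeta+\int\!\!\int_0^1(1-e^{-\lambda r\zeta})\,\frac{dr}r\,d\sigma(\lambda).
\]
For $\mathrm{Re}\,\zeta>0$ and $c>0$ we have $|1-e^{-c\zeta}|\le\min(2,c|\zeta|)$, which is at most a locally bounded function of $\zeta$ times $1-e^{-c}$. So the formula extends $w$ holomorphically to the right half-plane. It also shows that $\mathrm{Re}\,w(\zeta)\ge w(\mathrm{Re}\,\zeta)$.

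Thus, for almost every $x$, the integrand of $Z$ is holomorphic in complex symmetric matrices $A_j$ with positive definite real parts. Near a real point $A^0$, its modulus is at most the integrand of $Z(A^0/2)$, which is integrable. The lemma follows from the standard theorem on holomorphic parameter integrals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
\emph{Part 1.} The upper bound was noted above. Since $\theta_j$ is concave, $w_j$ grows at most linearly, and so $\delta_j<\infty$. Let $\xi$ be a centered Gaussian vector with covariance $X\in\Sn^n_{++}$. Let $A_j:=c_j(B_jXB_j^\top)^{-1}$ with $c_j>0$, and let $f_j$ be the probability density proportional to $\phi_j(\|y\|^2_{A_j})$. Write $h$ for differential entropy and $\mathrm D$ for relative entropy. By Jensen's inequality,
\[
\log\Phi(A)\ge h(\xi)+\sum_jp_j\,\E\log f_j(B_j\xi)=h(\xi)-\sum_jp_jh(B_j\xi)-\sum_jp_j\,\mathrm D(B_j\xi\,\|\,f_j).
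\]
As $n=\sum_jp_jn_j$, the first two terms on the right add up to $\frac12F_{B,p}(X)$. Relative entropy is invariant under invertible linear maps, so optimizing over the $c_j$ gives $\log\sup\Phi\ge\frac12F_{B,p}(X)-\sum_jp_j\delta_j$.

Now take any tuple $A'$ and let $X:=(\sum_jp_jB_j^\top A'_jB_j)^{-1}$. Applying $\log z\le z-1$ to eigenvalues,
\[
2\log\BL(B,p;A')-F_{B,p}(X)=\sum_jp_j\log\det(A'_jB_jXB_j^\top)\le\sum_jp_j\big(\tr(A'_jB_jXB_j^\top)-n_j\big)=0.
\]
The lower bound follows from Theorem~\ref{thm:classical}.

\emph{Part 2.} By \eqref{eq:BLphi} and Lemma~\ref{lem:analytic}, equation \eqref{eq:critical} says that the gradient of $\log\Phi$ vanishes at $A$. This holds at every local maximizer. Conversely, if it holds, then along every geodesic from $A$ the function $\log\Phi$ is concave, by Theorem~\ref{thm:main}, and has derivative zero at $A$. So $A$ is a global maximizer.

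\emph{Part 3.} Suppose that the datum is simple. By scale invariance we may restrict to the closed set $\mathcal N:=\{A:\prod_j\det(A_j)^{p_j}=1\}$, which contains the whole geodesic through any two of its points. The Gaussian function $\log\BL(B,p;\cdot)$ has a unique maximizer on $\mathcal N$, by Theorem~\ref{thm:classical}. On the compact set of points of $\mathcal N$ at Riemannian distance $1$ from it, the function is below its maximum by at least some $\kappa>0$. By concavity, it is below its maximum by at least $\kappa d$ at distance $d\ge1$. So $\BL(B,p;A)\to0$ as $A\to\infty$ in $\mathcal N$.

We transfer this decay to $\Phi$. Let $\eta_j(R)$ be the fraction of the integral of $\phi_j(|y|^2)$ that comes from $|y|^2>R$. Split $\R^n$ according to whether $\|B_jx\|^2_{A_j}\le R$ for all $j$. Where this holds, use $\phi_j(s)\le e^{\pi(R-s)}$. Where it fails for the index $j$, apply the Brascamp-Lieb inequality with the $j$-th input restricted to its tail. This gives
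\[
\Phi(A)\le C_R\,\BL(B,p;A)+\BL(B,p)\sum_j\eta_j(R)^{p_j},
\]
with $C_R$ independent of $A$. Letting $A\to\infty$ and then $R\to\infty$ shows that $\Phi\to0$ at infinity in $\mathcal N$. Hence a maximizer exists. If $\mathcal N$ contained two maximizers, $\Phi$ would be constant on the geodesic segment between them, by Theorem~\ref{thm:main}. By Lemma~\ref{lem:analytic} it would then be constant on the whole geodesic, contradicting the decay.

Suppose instead that $V$ is critical with $0<\dim V<n$, and that $A$ is a maximizer. Let $\Pi_j$ be the orthogonal projection onto $A_j^{1/2}B_jV$, and consider the geodesic $A_j(t):=A_j^{1/2}e^{-t\Pi_j}A_j^{1/2}$. Take $x=e^{t/2}x'+x''$ with $x'\in V$, $x''\in V^\perp$, and $|x'|,|x''|\le1$. For $t\ge0$,
\[
\|B_jx\|_{A_j(t)}\le\|B_jx'\|_{A_j}+\|B_jx''\|_{A_j},
\]
which is bounded. As the $\phi_j$ are positive, $Z(A(t))\ge c\,e^{t\dim V/2}$ for some $c>0$. By criticality, $\prod_j\det(A_j(t))^{p_j/2}$ is a constant multiple of $e^{-t\dim V/2}$. So the concave function $\log\Phi(A(t))$ is bounded below on $[0,\infty)$, and is therefore non-decreasing. Thus $A(1)$ is also a maximizer. If it were a scalar multiple of $A$, then either all $\Pi_j=0$ or all $\Pi_j=I$, and criticality would give $\dim V\in\{0,n\}$. So uniqueness fails.
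\end{proof}

\section{Proof of Proposition~\ref{prop:limits}}

The first part uses the concentration of a high-dimensional ball near its boundary. The second rests on a failure of log-convexity for a weighted real $\ell_\infty\to\ell_2$ norm, akin to the classical failure of Riesz's convexity theorem over the reals outside the lower triangle. For related counterexamples to the strong (B)-property, see \cite{NT20}.

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
\emph{Part 1.} Take $m=1$, $B_1=I_n$, $p_1=1$, and let $\rho$ be the uniform density on the unit ball. Then $v\mapsto Z(e^vI)=\int_0^1\phi(e^vr^2)\,nr^{n-1}dr$ is log-concave, and it converges to $\phi(e^v)$ as $n\to\infty$.

\emph{Part 2.} Let $\mathcal I$ be the set of $q>0$ for which \eqref{eq:main} always holds with the profile $\chi(s)=\exp(-s^{q/2})$. Powers of $\chi$ are dilates of $\chi$. So $q\in\mathcal I$ exactly when the family $\Cc_k=\{\chi\}$ is admissible for all $n$ and all kernels of bounded support. By dominated convergence, $\mathcal I$ is closed in $(0,\infty)$. For $0<q'<q$, the function $s^{q'/2}$ is a positive multiple of $\int_0^\infty(1-\chi(\lambda s))\lambda^{-1-q'/2}d\lambda$. So $q\in\mathcal I$ implies $q'\in\mathcal I$, by Lemma~\ref{lem:generate}. Since $2\in\mathcal I$, it remains to exclude large $q$.

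On $\R^3$, let $B_ix=x_i$ for $i\le3$, and let
\[
B_4x=(3x_1+4x_2-x_3,\ -x_1+4x_2+3x_3),\qquad p=(\tfrac23,\tfrac23,\tfrac23,\tfrac12).
\]
The null space of $B_4$ is spanned by $(2,-1,2)$. Hence the maps $(B_1,B_2,B_3)$ and $(B_i,B_4)$, $i\le3$, are invertible, and the vectors $(1,1,1,0)$ and $e_i+e_4$ satisfy the linear conditions of Theorem~\ref{thm:classical}. Since $p=\frac12(1,1,1,0)+\frac16\sum_{i\le3}(e_i+e_4)$, the datum is feasible. We have $s^{q/2}\ge s-1$ for $q\ge2$, so by dominated convergence $Z(A)$ tends, as $q\to\infty$, to the volume of
\[
K(A):=\{x:\|B_jx\|_{A_j}\le1\text{ for all }j\}.
\]
For $\lambda>1$ close to $1$, put $a:=3\lambda+4-\lambda^{-1}$, $b:=3\lambda^{-1}+4-\lambda$, and
\[
P:=\big(\lambda^{-2},1,\lambda^2,\tfrac12\diag(a^{-2},b^{-2})\big),\qquad Q:=\big(\lambda^2,1,\lambda^{-2},\tfrac12\diag(b^{-2},a^{-2})\big).
\]
The first three constraints of $K(P)$ define the box with vertices $(\pm\lambda,\pm1,\pm\lambda^{-1})$, which has volume $8$. At the vertices $\pm(\lambda,1,\lambda^{-1})$ we have $\|B_4x\|^2_{P_4}=1$. At the other three pairs of vertices, this quantity tends to $\frac89,\frac89,\frac19$ as $\lambda\to1$. So $K(P)$ is the whole box. Exchanging $x_1$ and $x_3$ shows that $K(Q)$ has volume $8$ as well.

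On the other hand, $P\#Q=\big(1,1,1,\frac1{2ab}I\big)$. With $\tau:=\lambda+\lambda^{-1}>2$,
\[
ab=(4+\tau)^2-4(\tau^2-4)=36-(\tau-2)(3\tau-2)<36.
\]
As $B_4(1,1,1)=(6,6)$, the fourth constraint cuts a neighborhood of $(1,1,1)$ off the cube $[-1,1]^3$. Thus $K(P\#Q)$ has volume less than $8$, and \eqref{eq:main} fails for all large $q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGLOW18} Z.~Allen-Zhu, A.~Garg, Y.~Li, R.~Oliveira, and A.~Wigderson. Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. In \emph{STOC}, 2018.

\bibitem{Ando79} T.~Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra Appl.}, 26:203--241, 1979.

\bibitem{BCCT08} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao. The Brascamp-Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.}, 17:1343--1415, 2008.

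\bibitem{Ber98} B.~Berndtsson. Prekopa's theorem and Kiselman's minimum principle for plurisubharmonic functions. \emph{Math. Ann.}, 312:785--792, 1998.

\bibitem{Bha07} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{BLYZ12} K.~J. B\"or\"oczky, E.~Lutwak, D.~Yang, and G.~Zhang. The log-Brunn-Minkowski inequality. \emph{Adv. Math.}, 231:1974--1997, 2012.

\bibitem{BL76} H.~J. Brascamp and E.~H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.}, 20:151--173, 1976.

\bibitem{CFM04} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214:410--427, 2004.

\bibitem{CR23} D.~Cordero-Erausquin and L.~Rotem. Improved log-concavity for rotationally invariant measures of symmetric convex sets. \emph{Ann. Probab.}, 51, 2023. arXiv:2111.05110.

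\bibitem{ENT18} A.~Eskenazis, P.~Nayar, and T.~Tkocz. Gaussian mixtures: entropy and geometric inequalities. \emph{Ann. Probab.}, 46:2908--2945, 2018.

\bibitem{GGOW18} A.~Garg, L.~Gurvits, R.~Oliveira, and A.~Wigderson. Algorithmic and optimization aspects of Brascamp-Lieb inequalities, via operator scaling. \emph{Geom. Funct. Anal.}, 28:100--145, 2018.

\bibitem{Hirai26} H.~Hirai. Horospherically convex optimization for fractional subspace packing and its applications. arXiv:2608.13972, 2026.

\bibitem{Lieb90} E.~H. Lieb. Gaussian kernels have only Gaussian maximizers. \emph{Invent. Math.}, 102:179--208, 1990.

\bibitem{MN09} A.~J. McNeil and J.~Ne\v{s}lehov\'a. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.}, 37:3059--3097, 2009.

\bibitem{NT20} P.~Nayar and T.~Tkocz. On a convexity property of sections of the cross-polytope. \emph{Proc. Amer. Math. Soc.}, 148, 2020. arXiv:1810.02038.

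\bibitem{OpenAI26} OpenAI. The logarithmic Brunn-Minkowski conjecture. Preprint, September 23, 2026. \url{https://github.com/openai/math}.

\bibitem{Pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{Sar16} C.~Saroglou. More on logarithmic sums of convex bodies. \emph{Mathematika}, 62:818--841, 2016.

\bibitem{SSV12} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, second edition, 2012.

\bibitem{VY18} N.~K. Vishnoi and O.~Y\i ld\i z. On geodesically convex formulations for the Brascamp-Lieb constant. arXiv:1804.04051, 2018. A later version, with S.~Sra, appeared in \emph{APPROX/RANDOM} 2018.

\bibitem{WS22} M.~Weber and S.~Sra. Computing Brascamp-Lieb constants through the lens of Thompson geometry. arXiv:2208.05013, 2022.

\bibitem{Wil56} R.~E. Williamson. Multiply monotone functions and their Laplace transforms. \emph{Duke Math. J.}, 23:189--207, 1956.

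\end{thebibliography}

\end{document}
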